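\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage{times}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\bar{\mathbf{h}}}
\newcommand{\zb}{\bar{\mathbf{z}}}
\newcommand{\muh}{\bm\mu_{\mathbf{h}}}
\newcommand{\mub}{\bar{\bm\mu}_{\mathbf{h}}}
\newcommand{\delh}{\bm\delta_{\mathbf{h}}}
\newcommand{\op}[1]{\|#1\|_{S_\infty}}
\newcommand{\nuc}[1]{\|#1\|_{S_1}}
\DeclareMathOperator{\tr}{tr}
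\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Stochastic Spectral Descent for Gaussian Restricted Boltzmann Machines without Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic spectral descent (SSD) trains a Restricted Boltzmann Machine (RBM) by minimizing an upper bound on the loss in the Schatten-$\infty$ norm.
For Bernoulli inputs this bound is uniform over the parameter space.
For Gaussian inputs the known bound assumes bounded weights, and its constant grows with their size.
We remove this assumption.
If a step is preceded by a weight decay of the order of its squared length, then a quadratic upper bound holds at every parameter value, jointly in the weights, biases and covariance.
Its constant depends only on the layer sizes, the second moment of the whitened data and the current loss.
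For standardized data it has the same order as the Bernoulli constant.
The decay is necessary, and both its size and the leading constant are optimal within a factor of two.
At fixed covariance, we deduce that SSD reaches stationarity of the unregularized likelihood at rate $T^{-1/2}$ with exact gradients, and at rate $T^{-1/4}$ with one exact model sample per iteration.
These rates hold although the curvature of the loss is not controlled by its value and its gradient.
\end{abstract}

\section{Introduction}

The speed of a gradient method depends on the norm in which its steps are measured.
For a Restricted Boltzmann Machine (RBM) with $N_v$ binary inputs and $N_h$ hidden units, Carlson, Cevher and Carin \cite{carlson15} showed that after a change $U$ of the weight matrix, the loss exceeds its linearization by at most $\frac12N_vN_h\op{U}^2$.
Minimizing this bound gives stochastic spectral descent (SSD).

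Fan \cite{fan17} carried the method over to the Gaussian RBM (GRBM), which models real-valued data.
The main theorem of \cite{fan17} assumes $\|W\|_2\le R$ and bounds the log-partition function $f$ by
\begin{align}\label{eq:fan}
f(W+U)\le f(W)+\langle\nabla_Wf(W),U\rangle+\Big(\frac12+\frac{3r^2}{4}\Big)N_vN_h\op{U}^2 .
\end{align}
Here $r$ depends on $R$, on the covariance and on the visible bias.
Each of the other parameters has a separate bound.
The assumption on $W$ stands in the way of a convergence theorem, because SSD does not enforce it.
Nor can it simply be deleted: for every dataset, the curvature is unbounded on a set where both the loss and the gradient are bounded (Theorem \ref{thm:sharp}(a)).

We show that a second-order modification of the step makes the assumption unnecessary.
Large curvature comes from Gaussian components of the model that lie far from the origin.
Shrinking the weights lowers $f$ by exactly the exponential moment that controls this curvature, so the two effects cancel.
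The remaining cost of shrinking is an average over the data, and the loss itself bounds it.
This leads to three results.
\begin{enumerate}
\item \emph{A global bound} (Theorem \ref{thm:main}). It holds for all parameter values, and all parameters may move at once.
For example, take standardized data, unit covariance, and any parameters that fit the data at least as well as the zero parameters.
After a decay of $N_h\op{U}^2$, the error term for a weight step $U$ is $2(N_v+1)N_h\op{U}^2$, however large the weights are.
\item \emph{Convergence of SSD} (Theorems \ref{thm:exact} and \ref{thm:stoch}). We assume no smoothness, no bound on the iterates and no bound on the variance of the samples.
\item \emph{Optimality} (Theorem \ref{thm:sharp}). Neither the decay nor the leading constant can be reduced by more than a factor of two.
\end{enumerate}

\subsubsection*{Related Works}

The closest work is \cite{fan17}, which builds on the bounds for discrete models in \cite{carlson15,carlson16}.
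We keep their decomposition of the loss into a log-partition term $f$ and a data term $g$.
Upadhya and Sastry \cite{upadhya21} used the convexity of $f$ and the concavity of $g$ to train GRBMs by difference-of-convex programming.
Kunstner, Kumar and Schmidt \cite{kunstner21} obtained rates without smoothness for EM in exponential families. For an RBM, however, the M-step is itself a minimization involving $f$.
We know of no earlier quadratic bound for the GRBM that is uniform in the weights.

With momentum, SSD is essentially the Muon optimizer \cite{jordan24}.
Its $T^{-1/4}$ rate is known for Lipschitz gradients \cite{pethick25,kovalev25,shen25} and for $(L_0,L_1)$-smooth losses \cite{riabinin25}, a class introduced in \cite{zhang20} and enlarged in \cite{li23}.
By Theorem \ref{thm:sharp}(a), the GRBM loss lies in none of these classes.
Our decomposition of the momentum error is that of Cutkosky and Mehta \cite{cutkosky20}.

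A weight decay proportional to the step size makes Muon solve a constrained problem \cite{chen25}, and can keep it away from the minimizer \cite{apte26}.
Defazio \cite{defazio25} and Chou \cite{chou25} proposed a decay proportional to the squared step size, in order to stabilize the weight norm; see also \cite{apte26}.
Chou also derives the dependence on momentum that appears in Theorem \ref{thm:stoch}.
In convex and convex-concave problems, a small pull toward a fixed point has been used to absorb unbounded gradient noise \cite{neu24,alacaoglu25}.
Thus the scaling of our decay is not new. Our contribution is to prove that it absorbs the unbounded curvature of this likelihood, and that it is necessary for that purpose.

\section{Preliminaries}

\subsection{RBM with Gaussian Input}

For $\vv\in\R^{N_v}$ and $\vh\in\{0,1\}^{N_h}$, the GRBM has density proportional to $e^{-E_G}$, where
\begin{align*}
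E_G(\vv,\vh)=-\vv^\top C^{-1}W\vh+\tfrac12(\vv-\vb)^\top C^{-1}(\vv-\vb)-\vh^\top\va
\end{align*}
and $C$ is positive definite.
We write $C^{-1}=A^\top A$ with $A$ square, and use the whitened input $\vz=A\vv$.
A bar appends a coordinate equal to one, so that $\zb=(\vz,1)$ and $\hb=(\vh,1)$.
Put $m=N_h+1$, and collect the other parameters in the matrix
\begin{align*}
\Theta=\begin{pmatrix}AW&A\vb\\ \va^\top&c\end{pmatrix}\in\R^{(N_v+1)\times m}.
\end{align*}
The entry $c$ has no effect on the model.
Up to an additive constant, the energy is $\frac12\|\vz\|^2-\zb^\top\Theta\hb$.
Let $\muh=A(W\vh+\vb)$. Given $\vh$, the vector $\vz$ has law $\mathcal N(\muh,I)$, and $p(\vh)\propto\exp(\va^\top\vh+\frac12\|\muh\|^2)$.

We write $\E_p$ for expectation under the model.
We write $\E_e$ for expectation when $\vv$ is uniform on the data $\vv_1,\dots,\vv_N$ and $\vh$ is drawn from $p(\vh|\vv)$.
The second moment of the whitened data is
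\begin{align*}
M=\E_e\|\vz\|^2=\tr(C^{-1}\Sigma),\qquad \Sigma=\E_e[\vv\vv^\top].
\end{align*}
The average negative log-likelihood is
\begin{align}
\cL(\Theta,A)&=\ell(\Theta,A)-\log|\det A|+\tfrac{N_v}{2}\log2\pi,\label{eq:L}\\
\ell(\Theta,A)&=-\frac1N\sum_{n=1}^N\log\sum_{\vh}p(\vh)e^{-\|\vz_n-\muh\|^2/2}.\label{eq:ell}
\end{align}
Note that $\ell\ge0$ and $\ell(0,A)=M/2$. Moreover $\ell=f+g$, where
\begin{align*}
f(\Theta)=\log\sum_{\vh}e^{\va^\top\vh+c+\|\muh\|^2/2},\qquad
g(\Theta,A)=\frac M2-\frac1N\sum_{n=1}^N\log\sum_{\vh}e^{\zb_n^\top\Theta\hb}.
\end{align*}
This $f$ differs from the one in \eqref{eq:fan} by a term independent of $W$ and $\va$.
As functions of $\Theta$, $f$ is convex and $g$ is concave.
We omit $A$ from the notation when it is fixed.

\subsection{Schatten Norms and Step Length}

Vector norms are Euclidean. The norms $\nuc{\cdot}$, $\|\cdot\|_{S_2}$ and $\op{\cdot}$ are the nuclear, Frobenius and spectral norms.
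The first and last are dual under $\langle X,Y\rangle=\tr(X^\top Y)$.
If $G=U\Lambda V^\top$ is a reduced singular value decomposition (SVD), put $\pol(G)=UV^\top$, with $\pol(0)=0$.
Then $\op{\pol(G)}\le1$ and $\langle G,\pol(G)\rangle=\nuc{G}$.
SSD moves in the direction $-\pol(G)$, where $G$ estimates the gradient.

We measure a step $\Delta$ in $\Theta$ by
\begin{align*}
d(\Delta)=\max_{\vh}\|\Delta\hb\|\le\sqrt m\,\op{\Delta}.
\end{align*}
If the step only changes $W$ to $W+U$, then $d(\Delta)^2\le N_h\op{AU}^2$.

\section{Gaussian RBM with Unbounded Weights}

For $\lambda\ge0$, define the \emph{weight decay} $D_\lambda$ as the map that multiplies the first $N_v$ rows of $\Theta$ by
\begin{align*}
s=(1+2\lambda)^{-1/2},\qquad 0\le1-s\le\lambda .
\end{align*}
It replaces $(W,\vb)$ by $(sW,s\vb)$ and leaves $\va$ and $C$ unchanged.
We bound the effect of a decay and of a step, first on $f$ and then on $g$. All proofs are in the appendices.

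\subsection{Upper Bound of $f$}

The first ingredient is a standard type of sub-Gaussian estimate.

\begin{lem}\label{lem:mgf}
Every bounded random variable $X$ satisfies $\log\E e^X\le\E X+\log\E e^{X^2}$.
\end{lem}

It allows us to replace the largest value of $\|\muh\|^2$ by a soft maximum. For $\lambda>0$, let
\begin{align*}
J_\lambda(Y)=\frac1\lambda\log\E_p\,e^{\lambda\|\muh\|^2},
\end{align*}
where $p$ and $\muh$ are computed at the parameter matrix $Y$.
By Jensen's inequality,
\begin{align}\label{eq:J}
\E_p\|\muh\|^2\le J_\lambda(Y)\le\max_{\vh}\|\muh\|^2 .
\end{align}

\begin{thm}\label{thm:f}
For every $Y$, every $\lambda>0$ and every $\Delta$ with $d(\Delta)^2\le\lambda$,
\begin{align*}
f(Y+\Delta)\le f(Y)+\langle\nabla f(Y),\Delta\rangle+\big(\tfrac32+J_\lambda(Y)\big)d(\Delta)^2 .
\end{align*}
If the last row of $\Delta$ is zero, then $\frac32$ can be replaced by $\frac12$.
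\end{thm}

For $C=I$ and $r=\max_{\vh}\|W\vh+\vb\|$, this already gives \eqref{eq:fan} with the coefficient $(\frac12+r^2)N_h$, so the factor $N_v$ there is not needed.
To remove $r$ as well, we use the following identity.

\begin{prop}\label{prop:decay}
If $\lambda>0$ and $Y=D_\lambda\Theta$, then $f(Y)+\lambda J_\lambda(Y)=f(\Theta)$.
\end{prop}

Combining the two statements, we obtain for $Y=D_\lambda\Theta$ and $d(\Delta)^2\le\lambda$ that
\begin{align}\label{eq:fglobal}
f(Y+\Delta)\le f(\Theta)+\langle\nabla f(Y),\Delta\rangle+\tfrac32\lambda .
\end{align}
The error term no longer involves the parameters.

\subsection{Upper Bound of $g$}

The decay can increase $g$.
However, the posterior of a typical data point is concentrated on components near that point, so distant components do not contribute to the increase.

\begin{lem}\label{lem:gdecay}
For all $\Theta$, $A$ and $\lambda\ge0$,
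\begin{align*}
g(D_\lambda\Theta,A)\le g(\Theta,A)+\lambda\Big(M+\sqrt{2M\ell(\Theta,A)}\Big).
\end{align*}
\end{lem}

We update the covariance multiplicatively, by $A\mapsto A+\Xi A$. In our coordinates this does not affect $f$.

\begin{lem}\label{lem:gstep}
For all $Y$, $A$, $\Delta$ and $\Xi$, with $M$ and the gradients evaluated at $(Y,A)$,
\begin{align*}
g(Y+\Delta,A+\Xi A)\le g(Y,A)+\langle\nabla_\Theta g,\Delta\rangle+\langle\nabla_Ag,\Xi A\rangle+\tfrac12d(\Delta)^2+M\op{\Xi}^2 .
\end{align*}
\end{lem}

\subsection{Revisiting Stochastic Spectral Descent}

Adding the bounds for $f$ and $g$ gives our main theorem.

\begin{thm}\label{thm:main}
Let the data, the matrix $\Theta$ and the invertible matrix $A$ be arbitrary. Put
\begin{align*}
K=2+M+\sqrt{2M\ell(\Theta,A)}\ \le\ 2+\tfrac32M+\ell(\Theta,A).
\end{align*}
Let $\lambda>0$ and $Y=D_\lambda\Theta$. Whenever $d(\Delta)^2\le\lambda$ and $\op{\Xi}\le\frac12$,
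\begin{align*}
\cL(Y+\Delta,A+\Xi A)\le{}&\cL(\Theta,A)+\langle\nabla_\Theta\cL(Y,A),\Delta\rangle+\langle\nabla_A\cL(Y,A),\Xi A\rangle\\
&+K\lambda+(M+N_v)\op{\Xi}^2 .
\end{align*}
In particular, for any $\Delta\ne0$ one may take $\lambda=m\op{\Delta}^2$.
\end{thm}

For standardized data and $C=I$ we have $M=N_v$.
If also $\ell(\Theta)\le\ell(0)$, then $K\le2(N_v+1)$, which is the case quoted in the introduction.

Algorithm \ref{alg:ssd} minimizes the linear terms over spectral-norm balls.
It differs from the SSD of \cite{carlson15,fan17} in the decay, the fixed step length and the optional momentum, and in treating the biases as part of the matrix.

Learning the covariance requires a penalty.
Indeed, if the data lie in a proper subspace, then $\nuc{(\nabla_A\cL)A^\top}\ge1$ everywhere (Appendix \ref{app:grad}).
When $C$ is learned we therefore fix $\sigma>0$ and minimize
\begin{align*}
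F(\Theta,A)=\cL(\Theta,A)+\tfrac{\sigma^2}{2}\tr C^{-1}-\tfrac{N_v}{2}\log(2\pi\sigma^2).
\end{align*}
The weights are not penalized in either case.

\begin{algorithm}[ht]
\caption{SSD with second-order weight decay}
\label{alg:ssd}
\begin{algorithmic}[1]
\STATE \textbf{Input} $\Theta_0$, $A_0$, step size $\eta$, decay $\lambda$, averaging weight $\beta\in(0,1]$; set $Q_{-1}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE $Y_t=D_\lambda\Theta_t$;
\STATE obtain an estimate $\hat G_t$ of $G_t=\nabla_\Theta\cL(Y_t,A_t)$;
\STATE $Q_t=(1-\beta)Q_{t-1}+\beta\hat G_t$;
\STATE $\Theta_{t+1}=Y_t-\eta\pol(Q_t)$;
\STATE if $C$ is fixed, $A_{t+1}=A_t$;
\STATE if $C$ is learned, $A_{t+1}=A_t-\sqrt\lambda\,\pol(P_t)A_t$, where $P_t=\nabla_AF(Y_t,A_t)A_t^\top$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:exact}
Run Algorithm \ref{alg:ssd} on any data and from any initial point, with $\hat G_t=G_t$, $\beta=1$ and $\eta=\sqrt{\lambda/m}$.
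\begin{enumerate}
\item[(a)] If $C$ is fixed and $\lambda=1/(2T)$, then
\begin{align*}
\frac1T\sum_{t<T}\nuc{G_t}\le\big(\ell(\Theta_0)+\tfrac32M+2\big)\sqrt{\frac{8m}{T}} .
\end{align*}
\item[(b)] If $C$ is learned and $\lambda=1/(2\Gamma T)$, where $\Gamma=8+10\op{\Sigma}/\sigma^2$, then
\begin{align*}
\frac1T\sum_{t<T}\Big(\frac{\nuc{G_t}}{\sqrt m}+\nuc{P_t}\Big)\le F(\Theta_0,A_0)\sqrt{\frac{8\Gamma}{T}} .
\end{align*}
\end{enumerate}
\end{thm}

For sampled gradients we use the minibatch estimate
\begin{align}\label{eq:est}
\hat G_t=\frac1B\sum_{i=1}^B\big(\zb_i'(\hb_i')^\top-\zb_i\hb_i^\top\big)+\cE_t .
\end{align}
Given the past, the $2B$ pairs are independent.
The pairs $(\vz_i',\vh_i')$ follow the model at $Y_t$, and the pairs $(\vz_i,\vh_i)$ follow the law that defines $\E_e$ at $Y_t$.
The error $\cE_t$ is arbitrary, and it is zero for an exact sampler.
A Markov chain sampler can be put in this form by coupling its output with exact samples.

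\begin{thm}\label{thm:stoch}
Let $C$ be fixed, $1\le B\le T$ and $BT\ge256m^2\op{\Theta_0}^4$. Run Algorithm \ref{alg:ssd} with the estimate \eqref{eq:est} and
\begin{align*}
\lambda=\frac1{2T},\qquad\beta=\sqrt{\frac BT},\qquad\eta=\frac18\sqrt{\frac{\beta}{mT}} .
\end{align*}
If $\E\nuc{\cE_t}\le\delta$ for all $t$, then
\begin{align*}
\frac1T\sum_{t<T}\E\nuc{G_t}\le\frac{16\sqrt m\,\big(\ell(\Theta_0)+3M+4N_v\big)}{(BT)^{1/4}}+4\delta .
\end{align*}
\end{thm}

With exact samples, $B=1$ gives the rate $T^{-1/4}$. The choice $B=T$ uses no momentum and gives the rate $T^{-1/2}$.

\subsubsection{Computation complexity}
The decay costs $\mathcal O(N_vN_h)$ operations, which is no more than the SVD that SSD already performs.
Learning a full covariance adds one SVD of size $N_v\times N_v$.
The algorithm never evaluates $f$, $J_\lambda$ or $K$.
At fixed covariance, its parameters depend only on $N_h$, $B$ and $T$.

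\subsubsection{Discussion}
The decay does not simply restore the assumption of bounded weights.
In Theorem \ref{thm:exact}(a) it only confines the weights to a ball of radius about $\eta/\lambda$.
On that ball $\max_{\vh}\|\muh\|^2$ can be of order $1/\lambda$.
A bound of the form \eqref{eq:fan} would then allow an error of order one in every step, whereas Theorem \ref{thm:main} gives an error of order $1/T$.

The variance of \eqref{eq:est} is also unbounded over the parameter space.
By \eqref{eq:J} it is controlled by $J_\lambda$, so in Theorem \ref{thm:stoch} the same decay absorbs both the curvature and the noise.

\section{Examples and Lower Bounds}

Take $A=I$, fix any $N_h\ge1$, and let $\ve=\one/\sqrt{N_v}\in\R^{N_v}$.
Let $\Delta_W$ be the step that adds $\ve\one^\top/N_h$ to $W$, and let $\Delta_b$ be the step that adds $\ve$ to $\vb$.
Then $d(\Delta_W)=d(\Delta_b)=1$ and $N_h\op{\Delta_W}^2=1$.
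Theorem \ref{thm:main} says that
\begin{align}\label{eq:form}
\ell(Y+\Delta)\le\ell(\Theta)+\langle\nabla\ell(Y),\Delta\rangle+K'd(\Delta)^2
\end{align}
holds with $K'=K$ and with a decay of $\kappa\,d(\Delta)^2$, where $\kappa=1$.
The next theorem shows how little of this can be improved.

\begin{thm}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For every dataset there is a sequence of parameters along which $\ell$ and $\nabla\ell$ are bounded, while $\nabla^2\ell[\Delta_W,\Delta_W]\to\infty$.
\item[(b)] Fix any dataset, and let $\kappa\ge0$, $K'<\infty$ and $t_0>0$.
Suppose that \eqref{eq:form} holds for $\Delta=\pm t\Delta_W$ and $Y=D_{\kappa t^2}\Theta$ whenever $0<t<t_0$ and $\ell(\Theta)\le\ell(0)+1$.
Then $\kappa\ge\frac12$.
\item[(c)] Let the data be $\{\one,-\one\}$, so that $M=N_v$, and let $N_v\to\infty$.
There is a $\Theta$ with $K=(1+o(1))M$ and the following property.
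Suppose that for each $t>0$, some $Y$ with the same hidden biases as $\Theta$ satisfies \eqref{eq:form} for both steps $\pm t\Delta_b$.
Then $K'\ge(\frac12-o(1))M$.
With $\Delta_W$ in place of $\Delta_b$, the conclusion is $K'\ge(\frac18-o(1))M$.
\end{enumerate}
\end{thm}

In (c) the decay may be replaced by any change of $W$ and $\vb$ that depends on the step only through its length.
The case of $\Delta_W$ shows that the order $N_vN_h\op{U}^2$ is optimal for standardized data.
Since $\Delta_W$ has rank one, the same coefficient is needed in the Frobenius norm.
In the worst case, therefore, the stronger spectral bound costs only a constant factor more than a Euclidean one.

\section{Conclusion and Future Work}

With a second-order weight decay, the Gaussian RBM satisfies a global spectral-norm bound of the same order as the Bernoulli RBM, and SSD converges at the usual nonconvex rates.
These guarantees concern stationarity, not global optimality, and we have not tested the decay experimentally.
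We have also not bounded the sampler error $\delta$ for contrastive divergence.
It remains to close the factors of two in Theorem \ref{thm:sharp}, and to extend Theorem \ref{thm:stoch} to a learned covariance.

\clearpage

\section{Appendices}

\subsection{Gradient Computation}\label{app:grad}

Differentiating the definitions gives
\begin{gather*}
\nabla f=\E_p[\mub\hb^\top]=\E_p[\zb\hb^\top],\qquad\nabla_\Theta g=-\E_e[\zb\hb^\top],\\
(\nabla_A\cL)A^\top=\E_e[(\vz-\muh)\vz^\top]-I .
\end{gather*}
In particular, \eqref{eq:est} is unbiased when $\cE_t=0$.
If the data lie in a proper subspace, some unit vector $\mathbf w$ is orthogonal to every $\vz_n$.
Then $(\nabla_A\cL)A^\top\mathbf w=-\mathbf w$, so this matrix has nuclear norm at least one.

Since $\nuc{\mathbf x\hb^\top}\le\sqrt m\|\mathbf x\|$ for every vector $\mathbf x$, we have
\begin{align}\label{eq:gradsize}
\nuc{\nabla_\Theta\ell}\le\sqrt m\,\big(2+\sqrt M+\E_p\|\muh\|\big).
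\end{align}
The second derivative $\nabla_\Theta^2g[Z,V]$ is minus the data average of the posterior covariance of $\zb^\top Z\hb$ and $\zb^\top V\hb$. By Cauchy--Schwarz,
\begin{align}\label{eq:ghess}
|\nabla_\Theta^2g[Z,V]|\le m(1+M)\op{Z}\op{V}.
\end{align}

\subsection{Two Inequalities for $g$}

Let $E(\vv,\vh)=\frac12\|\vz\|^2-\zb^\top\Theta\hb$ be the energy at $(\Theta,A)$, and let $E'$ be the energy at $(\Theta',A')$.
With the posterior taken at $(\Theta,A)$, Jensen's inequality gives the usual EM bound
\begin{align}\label{eq:em}
g(\Theta',A')-g(\Theta,A)=-\frac1N\sum_n\log\sum_{\vh}p(\vh|\vv_n)e^{-(E'-E)(\vv_n,\vh)}\le\E_e[E'-E].
\end{align}
Next, $p(\vh|\vv_n)\propto p(\vh)e^{-\|\vz_n-\muh\|^2/2}$, and hence
\begin{align*}
-\log\sum_{\vh}p(\vh)e^{-\|\vz_n-\muh\|^2/2}
=\frac12\sum_{\vh}p(\vh|\vv_n)\|\vz_n-\muh\|^2+\sum_{\vh}p(\vh|\vv_n)\log\frac{p(\vh|\vv_n)}{p(\vh)} .
\end{align*}
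The last sum is a relative entropy, so it is nonnegative. Averaging over $n$ and using \eqref{eq:ell}, we get
\begin{align}\label{eq:resid}
\E_e\|\vz-\muh\|^2\le2\ell(\Theta,A).
\end{align}

\subsection{Theorem Proofs}

Throughout, $\delh$ denotes the first $N_v$ coordinates of $\Delta\hb$. Thus $\|\delh\|\le d(\Delta)$.

\begin{proof}[Proof of Lemma \ref{lem:mgf}]
We use Jensen's inequality, the inequality of arithmetic and geometric means, the bound $\cosh x\le e^{x^2/2}$, and Jensen's inequality again:
\[
e^{-\E X}\,\E e^X\le\E e^{-X}\,\E e^X\le(\E\cosh X)^2\le\big(\E e^{X^2/2}\big)^2\le\E e^{X^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:f}]
Compute $p$ and $\muh$ at $Y$. Put $d=d(\Delta)$ and $X=\mub^\top\Delta\hb$.
Then $\E_pX=\langle\nabla f(Y),\Delta\rangle$ and $X^2\le d^2(1+\|\muh\|^2)$.
Expanding $\|\muh+\delh\|^2$ and applying Lemma \ref{lem:mgf}, we find
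\begin{align*}
f(Y+\Delta)-f(Y)=\log\E_p\,e^{X+\|\delh\|^2/2}\le\tfrac12d^2+\E_pX+d^2+\log\E_p\,e^{d^2\|\muh\|^2}.
\end{align*}
Since $d^2\le\lambda$, the function $x\mapsto x^{d^2/\lambda}$ is concave. The last term is therefore at most $d^2J_\lambda(Y)$.
If the last row of $\Delta$ is zero, then $X^2\le d^2\|\muh\|^2$, and the term $d^2$ does not appear.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decay}]
Compute $p$ and $\muh$ at $Y$. The means at $\Theta$ are $\sqrt{1+2\lambda}\,\muh$, and the last rows of $\Theta$ and $Y$ agree. Hence
\[
e^{f(\Theta)}=\sum_{\vh}e^{\va^\top\vh+c+\|\muh\|^2/2}\,e^{\lambda\|\muh\|^2}=e^{f(Y)}\,\E_p\,e^{\lambda\|\muh\|^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gdecay}]
Compute $\E_e$ and $\muh$ at $(\Theta,A)$. By \eqref{eq:em}, the decay increases $g$ by at most $(1-s)\E_e[\vz^\top\muh]$.
By Cauchy--Schwarz and \eqref{eq:resid},
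\begin{align*}
\E_e[\vz^\top\muh]=M+\E_e[\vz^\top(\muh-\vz)]\le M+\sqrt{2M\ell(\Theta,A)} .
\end{align*}
The right side is nonnegative and $0\le1-s\le\lambda$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gstep}]
Apply \eqref{eq:em} at $(Y,A)$. The new whitened input is $\vz+\Xi\vz$, so
\begin{align*}
E'-E=-\zb^\top\Delta\hb+(\vz-\muh)^\top\Xi\vz+\tfrac12\|\Xi\vz\|^2-\delh^\top\Xi\vz .
\end{align*}
The first two terms average to $\langle\nabla_\Theta g,\Delta\rangle$ and $\langle\nabla_Ag,\Xi A\rangle$.
The sum of the last two is at most $\|\Xi\vz\|^2+\frac12\|\delh\|^2$, whose average is at most $M\op{\Xi}^2+\frac12d(\Delta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Add \eqref{eq:fglobal} to the inequality of Lemma \ref{lem:gstep}, and bound $g(Y,A)$ by Lemma \ref{lem:gdecay}. This gives
\begin{align*}
\ell(Y+\Delta,A+\Xi A)\le\ell(\Theta,A)+\langle\nabla_\Theta\ell(Y,A),\Delta\rangle+\langle\nabla_A\ell(Y,A),\Xi A\rangle+K\lambda+M\op{\Xi}^2 .
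\end{align*}
It remains to treat the determinant in \eqref{eq:L}.
Every complex eigenvalue $\nu$ of $\Xi$ has $|\nu|\le\op{\Xi}\le\frac12$, so the power series of the logarithm gives $|\log(1+\nu)-\nu|\le|\nu|^2$.
Summing real parts over the eigenvalues, we obtain
\begin{align*}
-\log|\det(I+\Xi)|\le-\tr\Xi+N_v\op{\Xi}^2 .
\end{align*}
The term $-\tr\Xi$ is the derivative of $-\log|\det A|$ in the direction $\Xi A$.
Adding the two displays proves the theorem. The second bound on $K$ follows from $\sqrt{2M\ell}\le M/2+\ell$.
\end{proof}

Both convergence proofs end with the same recursion.

\begin{lem}\label{lem:rec}
Let $u_t,x_t,\gamma\ge0$. Suppose that $u_\tau+\sum_{t<\tau}x_t\le u_0+\gamma+\frac1{2T}\sum_{t<\tau}u_t$ for $1\le\tau\le T$.
Then $\sum_{t<T}x_t\le2(u_0+\gamma)$.
\end{lem}
\begin{proof}
If $u_t\le2(u_0+\gamma)$ for all $t<\tau$, then the right side of the hypothesis is at most $2(u_0+\gamma)$, and so is $u_\tau$.
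By induction this holds for every $\tau\le T$. Now take $\tau=T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
In both cases the step $\Delta_t=-\eta\pol(G_t)$ satisfies $d(\Delta_t)^2\le m\eta^2=\lambda$.

(a) Put $u_t=\ell(\Theta_t)+\frac32M+2$.
Theorem \ref{thm:main} with $\Xi=0$ gives $u_{t+1}\le u_t-\eta\nuc{G_t}+\lambda u_t$.
Summing and applying Lemma \ref{lem:rec}, we get $\eta\sum_{t<T}\nuc{G_t}\le2u_0$.
Finally, $2/(\eta T)=\sqrt{8m/T}$.

(b) Let $y_1,\dots,y_{N_v}$ be the eigenvalues of $\sigma^2C^{-1}$.
Then $F=\ell+\Psi$, where $\Psi=\frac12\sum_i(y_i-\log y_i)$.
Since $y-\log y\ge\max\{1,y/2\}$ for $y>0$, we have
\begin{align*}
N_v\le2\Psi,\qquad\sigma^2\tr C^{-1}\le4\Psi,\qquad M\le4\Psi\op{\Sigma}/\sigma^2 .
\end{align*}
The step $\Xi_t=-\sqrt\lambda\,\pol(P_t)$ has $\op{\Xi_t}^2\le\lambda\le\frac1{16}$. In particular $A_t$ stays invertible.
The penalty equals $\frac{\sigma^2}{2}\|A\|_{S_2}^2$, and it exceeds its linearization by $\frac{\sigma^2}2\|\Xi_tA_t\|_{S_2}^2\le2\lambda\Psi$.
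By Theorem \ref{thm:main}, the total error term for $F$ is therefore at most
\begin{align*}
\lambda\big(\ell+2+N_v+\tfrac52M+2\Psi\big)\le\lambda(\ell+\Gamma\Psi)\le\lambda\Gamma F .
\end{align*}
Here everything is evaluated at $(\Theta_t,A_t)$, and we used $2+N_v\le3N_v\le6\Psi$.
With $u_t=F(\Theta_t,A_t)\ge0$, this reads
\begin{align*}
u_{t+1}\le u_t-\sqrt\lambda\Big(\frac{\nuc{G_t}}{\sqrt m}+\nuc{P_t}\Big)+\frac{u_t}{2T}.
\end{align*}
Apply Lemma \ref{lem:rec} and note that $2/(\sqrt\lambda\,T)=\sqrt{8\Gamma/T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stoch}]
Put $\rho=\sqrt m\,\eta$. The hypotheses give
\begin{align*}
\rho^2=\frac{\beta\lambda}{32},\qquad\beta T\ge1,\qquad\eta T=\frac{(BT)^{1/4}}{8\sqrt m},\qquad\op{\Theta_0}\le\frac\eta\lambda .
\end{align*}
Let $J_t=J_\lambda(Y_t)$ and $H_t=J_t+M+N_v+2$.
Fix $1\le\tau\le T$, and write $\cH=\sum_{t<\tau}\E H_t$.
Every step has norm at most $\eta$, so the first $T$ iterates lie in a deterministic bounded set and all expectations below are finite.

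\emph{Step 1: movement of the iterates.}
Let $\Theta_t^\circ$ consist of the first $N_v$ rows of $\Theta_t$.
We have $(1-s)\op{\Theta_0^\circ}\le\eta$ and $\op{\Theta_{t+1}^\circ}\le s\op{\Theta_t^\circ}+\eta$.
By induction, $(1-s)\op{\Theta_t^\circ}\le\eta$ for all $t$.
Each decay thus moves the iterate by at most $\eta$, and $Z_t=Y_{t+1}-Y_t$ satisfies $\op{Z_t}\le2\eta$.

\emph{Step 2: movement of the gradients.}
The function $\varphi(X)=f(Y_t+X)-f(Y_t)-\langle\nabla f(Y_t),X\rangle$ is convex and nonnegative.
If $\op{V}\le2\eta$, then $d(Z_t+V)^2\le16\rho^2\le\lambda$. By Theorem \ref{thm:f},
\begin{align*}
\langle\nabla f(Y_{t+1})-\nabla f(Y_t),V\rangle=\langle\nabla\varphi(Z_t),V\rangle\le\varphi(Z_t+V)\le16\rho^2\big(\tfrac32+J_t\big).
\end{align*}
Take the supremum over $V$, and bound the change of $\nabla g$ by \eqref{eq:ghess}. This gives
\begin{align}\label{eq:drift}
\eta\nuc{G_{t+1}-G_t}\le8\rho^2\big(\tfrac32+J_t\big)+2\rho^2(1+M)\le8\rho^2H_t .
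\end{align}

\emph{Step 3: the momentum error.}
Let $\zeta_t=\hat G_t-\cE_t-G_t$. Given the past, $\zeta_t$ has mean zero.
Moreover $\E_e\|\zb\|^2=1+M$, and $\E_p\|\zb\|^2\le1+N_v+J_t$ by \eqref{eq:J}.
Independence of the samples then gives $\E\|\zeta_t\|_{S_2}^2\le m\,\E H_t/B$.
Unrolling the recursion for $Q_t$, we obtain
\begin{align*}
Q_t-G_t=-(1-\beta)^{t+1}G_0+\sum_{j<t}(1-\beta)^{t-j}(G_j-G_{j+1})+\Omega_t+\beta\sum_{j\le t}(1-\beta)^{t-j}\cE_j,
\end{align*}
where $\Omega_t=\beta\sum_{j\le t}(1-\beta)^{t-j}\zeta_j$.
We bound the contribution of each of the four terms to $2\eta\sum_{t<\tau}\E\nuc{Q_t-G_t}$.

At $Y_0$ we have $\|\muh\|\le\sqrt m\,\eta/\lambda$. By \eqref{eq:gradsize} and $2\rho/\beta=\frac14(\beta T)^{-1/2}\le\frac14$, the first term contributes at most
\begin{align*}
\frac{2\eta}\beta\nuc{G_0}\le\frac{2\rho}\beta\big(2+\sqrt M\big)+\frac{2\rho^2}{\beta\lambda}\le\frac{2+\sqrt M}4+\frac1{16}\le\frac{11}{16}+\frac M8 .
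\end{align*}
By \eqref{eq:drift}, the second term contributes at most
\begin{align*}
16\rho^2\,\frac{1-\beta}\beta\,\cH=\frac{(1-\beta)\lambda}2\,\cH\le\Big(\frac\lambda2-\rho^2\Big)\cH .
\end{align*}
For the third term, martingale differences are orthogonal and $\beta^2\sum_{i\ge0}(1-\beta)^{2i}\le\beta$.
Hence $\sum_{t<\tau}\E\|\Omega_t\|_{S_2}^2\le\beta m\cH/B$.
The rank of $\Omega_t$ is at most $N_v+1$. By Cauchy--Schwarz, the contribution is at most
\begin{align*}
2\eta\sqrt{\frac{(N_v+1)T\beta m\cH}{B}}=\sqrt{\frac{(N_v+1)\lambda\cH}8}\le\frac\lambda2\cH+\frac{N_v+1}{16}.
\end{align*}
The fourth term contributes at most $2\eta T\delta$. Altogether,
\begin{align}\label{eq:mom}
2\eta\sum_{t<\tau}\E\nuc{Q_t-G_t}\le(\lambda-\rho^2)\cH+\gamma,\qquad\gamma=\frac34+\frac M8+\frac{N_v}{16}+2\eta T\delta .
\end{align}

\emph{Step 4: descent.}
By duality, $\langle G_t,\pol(Q_t)\rangle\ge\nuc{G_t}-2\nuc{Q_t-G_t}$.
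Theorem \ref{thm:f} and the concavity of $g$ therefore give
\begin{align*}
\ell(\Theta_{t+1})\le\ell(Y_t)-\eta\nuc{G_t}+2\eta\nuc{Q_t-G_t}+\rho^2H_t .
\end{align*}
Proposition \ref{prop:decay} and Lemma \ref{lem:gdecay} give
\begin{align*}
\ell(Y_t)\le\ell(\Theta_t)-\lambda J_t+\lambda\big(\tfrac32M+\ell(\Theta_t)\big).
\end{align*}
Put $u_t=\E\ell(\Theta_t)+\frac52M+N_v+2$. The last two displays imply
\begin{align*}
u_{t+1}\le u_t+\lambda u_t-\eta\,\E\nuc{G_t}-(\lambda-\rho^2)\E H_t+2\eta\,\E\nuc{Q_t-G_t}.
\end{align*}
Sum over $t<\tau$ and insert \eqref{eq:mom}. The terms in $\cH$ cancel, and what remains is the hypothesis of Lemma \ref{lem:rec} with $x_t=\eta\,\E\nuc{G_t}$. Since $N_v\ge1$,
\begin{align*}
\eta\sum_{t<T}\E\nuc{G_t}\le2(u_0+\gamma)\le2\big(\ell(\Theta_0)+3M+4N_v\big)+4\eta T\delta .
\end{align*}
Dividing by $\eta T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
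Write $u=\one^\top\vh/N_h\in[0,1]$.
For $R>0$ and $0<\epsilon\le1$, let $\Theta(w)$ be given by
\begin{align*}
W=\frac{w}{N_h}\ve\one^\top,\qquad\vb=0,\qquad\va=\frac{\log\epsilon-R^2/2}{N_h}\one,\qquad c=0 .
\end{align*}
Then $\Theta(w)+t\Delta_W=\Theta(w+t)$ and $D_\lambda\Theta(w)=\Theta(sw)$. Also
\begin{align*}
f(\Theta(w))=\log\sum_{\vh}\epsilon^ue^{(w^2u^2-R^2u)/2},\qquad
g(\Theta(w))=\frac M2-\frac1N\sum_n\log\sum_{\vh}\epsilon^ue^{u(w\ve^\top\vv_n-R^2/2)}.
\end{align*}
Let $R\to\infty$ with $w=R+\mathcal O(1)$.
The terms with $0<u<1$ in $f$, and those with $u>0$ in $g$, are exponentially small in $R^2$. Hence
\begin{align}\label{eq:family}
\ell(\Theta(w))=\frac M2+\log\big(1+\epsilon e^{(w^2-R^2)/2}\big)+o(1).
\end{align}

(a) Take $\epsilon=R^{-3/2}$ and $w=R$. Then $\ell\to M/2$.
Under the model, $u=0$ has probability $1-o(1)$ and $u=1$ has probability $(1+o(1))R^{-3/2}$. The other values have exponentially small probability.
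Thus $\E_p\|\muh\|=R\,\E_pu\to0$, and the gradient is bounded by \eqref{eq:gradsize}. On the other hand,
\begin{align*}
\nabla^2f[\Delta_W,\Delta_W]=\E_pu^2+R^2\Var_p(u^2)\ge(1-o(1))R^{1/2},
\end{align*}
while $\nabla^2g$ is bounded by \eqref{eq:ghess}.

(b) Fix $\epsilon\in(0,1]$ and $x>0$. Take $\Theta=\Theta(R)$ and $t=x/R$.
By \eqref{eq:family}, the hypothesis applies for large $R$.
Adding \eqref{eq:form} for the two signs cancels the gradient, and gives
\begin{align*}
\ell(\Theta(sR+t))+\ell(\Theta(sR-t))\le2\ell(\Theta(R))+2K't^2,\qquad s=(1+2\kappa t^2)^{-1/2}.
\end{align*}
As $R\to\infty$, we have $\frac12\big((sR\pm t)^2-R^2\big)\to\pm x-\kappa x^2$. By \eqref{eq:family},
\begin{align*}
\big(1+\epsilon e^{x-\kappa x^2}\big)\big(1+\epsilon e^{-x-\kappa x^2}\big)\le(1+\epsilon)^2 .
\end{align*}
Comparing first-order terms as $\epsilon\to0$ gives $\cosh x\le e^{\kappa x^2}$. Letting $x\to0$ gives $\kappa\ge\frac12$.

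(c) Put $r=\sqrt M$, so that the data are $\pm r\ve$.
Let $\Theta$ have $W=2r\ve\one^\top/N_h$, $\vb=-r\ve$ and $\va=0$.
Then $\muh=r(2u-1)\ve$ and $p(\vh)\propto e^{r^2(2u-1)^2/2}$.
The states $u=0$ and $u=1$ each have probability $\frac12-o(1)$, and their means are the two data points.
Hence $\ell(\Theta)\le\log2+o(1)$ and $K=(1+o(1))M$.

Now consider any parameters with $\va=0$, and put
\begin{align*}
\phi_\pm=\sum_{\vh}p(\vh)e^{-\|\pm r\ve-\muh\|^2/2},\qquad\psi=r\ve^\top\big(\vb+\tfrac12W\one\big).
\end{align*}
Each $\muh$ is at distance at least $r$ from one of the data points, so $\phi_++\phi_-\le1+e^{-r^2/2}$.
The substitution $\vh\mapsto\one-\vh$ sends $\muh$ to $2\vb+W\one-\muh$. It follows that
\begin{align*}
\frac{\phi_+}{\phi_-}=\frac{\sum_{\vh}e^{r\ve^\top\muh}}{\sum_{\vh}e^{-r\ve^\top\muh}}=e^{2\psi},
\end{align*}
and therefore
\begin{align}\label{eq:coshlb}
\ell=-\tfrac12\log(\phi_+\phi_-)=\log(2\cosh\psi)-\log(\phi_++\phi_-)\ge\log(2\cosh\psi)-e^{-r^2/2}.
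\end{align}
Fix $x>0$ and take $t=x/r$. The steps $\pm t\Delta_b$ keep $\va=0$ and change $\psi$ by $\pm x$. Whatever the value of $\psi$ at $Y$,
\begin{align*}
\cosh(\psi+x)\cosh(\psi-x)=\cosh^2x+\sinh^2\psi\ge\cosh^2x .
\end{align*}
Averaging \eqref{eq:form} over the two signs and using \eqref{eq:coshlb}, we get $K'x^2/M\ge\log\cosh x-o(1)$.
Thus $\liminf K'/M\ge x^{-2}\log\cosh x$, and the right side tends to $\frac12$ as $x\to0$.
For $\Delta_W$, the same change of $\psi$ requires $t=2x/r$, and the limit is $\frac18$.
\end{proof}

\end{document}
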